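# The Mean Value Theorem for Functions of a Measurable Set

Claude

*Autonomous unpublished manuscript*

We ask whether Morris's derivative for set functions on a finite atomless measure space obeys the mean value theorem. A modified theorem is proved first; it bounds the increments of a set function in terms of any rearrangement-invariant norm of its derivative. When $L_1$ is separable this bound is shown to be exact, even among functions that are locally smooth functions of finitely many integrals. The best constant in the $L_p$ mean value inequality, $1<p<\infty$, is then $p/(p-1)$ rather than $1$, no such inequality holds in $L_1$, and Rolle's theorem fails. The classical inequalities are recovered when the derivatives form a relatively compact subset of $L_1$, or when they are uniformly integrable and the remainder has a uniform upper bound. Finally, a set function with continuous derivative that is locally convex at every set is shown to lie above all its tangents.

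## 1. INTRODUCTION

Morris [1] based a theory of optimal subset selection on the expansion

$$F(\Gamma')=F(\Gamma)+\langle f_\Gamma,\chi_{\Gamma'}-\chi_\Gamma\rangle+o[\rho(\Gamma,\Gamma')],\qquad \rho(\Gamma,\Gamma')=m(\Gamma\triangle\Gamma'),$$

where $f_\Gamma\in L_1$ and $\langle f,w\rangle=\int fw\,dm$. This derivative was extended to functions of several sets in [2], and derivatives of the same kind drive recent methods of binary optimal control [3, 4]. It describes small changes of a set. We ask what it says about large ones.

EXAMPLE 1.1. Let $F(\Gamma)$ be the cost of developing the part $\Gamma$ of the unit square $X$. Suppose that, whatever has already been developed, the marginal cost is within one percent of $1$ in the mean: $\|f_\Gamma-1\|_1\le0.01$ for every $\Gamma$. One expects $F(X)-F(\varnothing)$ to lie between $0.99$ and $1.01$. This is true if

$$F(\Gamma)=u\Big(\int_\Gamma v_1\,dm,\dots,\int_\Gamma v_n\,dm\Big),\qquad u\in C^\infty(\mathbf R^n),\quad v_i\in L_\infty. \tag{1.1}$$

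We shall see that if $F$ merely has the form (1.1) in a neighborhood of each set, then $F(X)-F(\varnothing)$ can be any real number.

PROBLEM 1.1. Let $F$ be differentiable at every set. Is it true that

$$\inf_\Gamma\,\langle f_\Gamma,\chi_\Lambda-\chi_\Omega\rangle\le F(\Lambda)-F(\Omega)\le\sup_\Gamma\,\langle f_\Gamma,\chi_\Lambda-\chi_\Omega\rangle\,? \tag{1.2}$$

If not, what exactly does a bound on the derivative imply about $F(\Lambda)-F(\Omega)$?

The usual proof of (1.2) follows the segment from $\chi_\Omega$ to $\chi_\Lambda$, whose interior contains no characteristic function. Mean value theorems on convex domains, such as [5, Theorem 18], therefore do not apply. The Lagrange formula of [6] concerns functions that depend on a set only through its measure, and the calculus for games in [7, 8] uses a different derivative, defined by refining partitions. We have not found Problem 1.1 treated in the literature.

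Section 2 gives a mean value theorem valid for every differentiable set function. It implies

$$|F(\Lambda)-F(\Omega)|\le\frac p{p-1}\,\rho(\Omega,\Lambda)^{1-1/p}\sup_\Gamma\|f_\Gamma\|_p,\qquad 1<p<\infty, \tag{1.3}$$

whereas (1.2) would give the constant $1$. The main result, Theorem 3.1, shows that the larger constant is the true one when $L_1$ is separable. Under that assumption it determines, for every rearrangement-invariant norm, exactly which values can be prescribed at finitely many sets by a function whose derivatives have norms with supremum less than $1$. Section 4 gives two conditions which restore (1.2), one of them involving the remainder bound of [1, Theorem 4.1.2]. It also shows that the local sufficient conditions of [1] are global when the functions are locally convex at every set and have continuous derivatives.

## 2. GENERAL THEORY

ASSUMPTION. The space $(X,\mathcal A,m)$ is atomless and finite, and is normalized by $mX=1$.

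Sets that differ by a null set are identified, so $(\mathcal A,\rho)$ is a complete metric space.

DEFINITION 2.1. A function $F:\mathcal A\to\mathbf R$ is *differentiable* if for every $\Gamma$ there is $f_\Gamma\in L_1$ such that

$$E_F(\Gamma,\Gamma')=F(\Gamma')-F(\Gamma)-\langle f_\Gamma,\chi_{\Gamma'}-\chi_\Gamma\rangle$$

is $o[\rho(\Gamma,\Gamma')]$ as $\Gamma'\to\Gamma$. The derivative is *continuous* if $\Gamma\mapsto f_\Gamma$ is continuous into $L_1$. We call $F$ *smooth* if every set has a $\rho$-neighborhood on which $F$ has the form (1.1).

A differentiable function is continuous, and its derivative is unique [1, Proposition 2.2]. A smooth function has a continuous derivative.

LEMMA 2.1 (Liapunov). *Given $h_1,\dots,h_n\in L_1$, $A\in\mathcal A$ and $\alpha\in[0,1]$, there is $S\subseteq A$ with $\int_Sh_i\,dm=\alpha\int_Ah_i\,dm$ for all $i$.*

*Proof.* This follows from the convexity theorem [1, Lemma 2.1]. Q.E.D.

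LEMMA 2.2. *Let $Z$ be a complete metric space, and let $r:Z\to[a,\infty)$ and $H:Z\to\mathbf R$ be continuous. Suppose that whenever $r(z)>a$ there is $z'\in Z$ with*

$$0<\operatorname{dist}(z,z')\le r(z)-r(z'),\qquad H(z')\le H(z).$$

*Then for every $z_0\in Z$ there is $z\in Z$ with $r(z)=a$ and $H(z)\le H(z_0)$.*

*Proof.* Caristi's theorem [9] says that a self-map $z\mapsto z'$ of a nonempty complete metric space has a fixed point if $\operatorname{dist}(z,z')\le r(z)-r(z')$, with $r$ lower semicontinuous and bounded below. If the conclusion failed, we would have such a map without fixed points on the closed set $\{H\le H(z_0)\}$. Q.E.D.

Fix distinct sets $\Omega,\Lambda$ and write

$$[\Omega,\Lambda]=\{\Gamma:\Omega\cap\Lambda\subseteq\Gamma\subseteq\Omega\cup\Lambda\},\qquad d=\rho(\Omega,\Lambda),\qquad r(\Gamma)=\rho(\Gamma,\Lambda).$$

If $\Gamma\in[\Omega,\Lambda]$ and $\Gamma'\in[\Gamma,\Lambda]$, then $\Gamma'\in[\Omega,\Lambda]$ and $\rho(\Gamma,\Gamma')=r(\Gamma)-r(\Gamma')$.

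DEFINITION 2.2. The *slope* of a differentiable $F$ at $\Gamma\ne\Lambda$ toward $\Lambda$ is

$$\sigma(\Gamma)=\langle f_\Gamma,\chi_\Lambda-\chi_\Gamma\rangle/r(\Gamma).$$

The next lemma iterates the variation used in the proof of [1, Theorem 2.3]. The use of a variational principle in the metric $\rho$ goes back to Ekeland [10].

LEMMA 2.3. *Let $F$ be differentiable, $0<a<d$, and $g_1,\dots,g_l\in L_1$, where $l\ge0$. Let $Y$ consist of the sets $\Gamma\in[\Omega,\Lambda]$ with $r(\Gamma)\ge a$ and*

$$\langle g_j,\chi_\Lambda-\chi_\Gamma\rangle=\frac{r(\Gamma)}d\,\langle g_j,\chi_\Lambda-\chi_\Omega\rangle,\qquad j=1,\dots,l.$$

*Suppose that $\sigma(\Gamma)\le\theta(r(\Gamma))$ on $Y$, where $\theta$ is continuous on $[a,d]$. Then for every $\epsilon>0$ there is $\Gamma\in Y$ with $r(\Gamma)=a$ and*

$$F(\Gamma)\le F(\Omega)+\int_a^d\theta(s)\,ds+\epsilon .$$

*Proof.* The family $Y$ is closed and contains $\Omega$. Let $\Gamma\in Y$ have $r=r(\Gamma)>a$. Apply Lemma 2.1 on $\Gamma\triangle\Lambda$ to the function $1$ and to the products of $\chi_\Lambda-\chi_\Gamma$ with $f_\Gamma,g_1,\dots,g_l$. Call the resulting subset $S_\alpha$ and put $\Gamma_\alpha=\Gamma\triangle S_\alpha$. For small $\alpha>0$ we have $\Gamma_\alpha\in Y$ and

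$$r(\Gamma_\alpha)=(1-\alpha)r,\qquad F(\Gamma_\alpha)=F(\Gamma)+\alpha r\sigma(\Gamma)+o(\alpha). \tag{2.1}$$

The function $H(\Gamma)=F(\Gamma)+\int_a^{r(\Gamma)}(\theta(s)+\epsilon)\,ds$ therefore satisfies

$$H(\Gamma_\alpha)-H(\Gamma)=\alpha r\,[\sigma(\Gamma)-\theta(r)-\epsilon]+o(\alpha)<0$$

for small $\alpha$. Apply Lemma 2.2 with $z_0=\Omega$. Q.E.D.

THEOREM 2.4 (Mean value theorem). *Let $F$ be differentiable.*

(i) *Suppose that $\theta$ is continuous and integrable on $(0,d]$, and that $\sigma(\Gamma)\le\theta(r(\Gamma))$ for $\Gamma\in[\Omega,\Lambda]$, $\Gamma\neq\Lambda$. Then $F(\Lambda)-F(\Omega)\le\int_0^d\theta(s)\,ds$.*

(ii) *There are $\Gamma_1,\Gamma_2\in[\Omega,\Lambda]$, different from $\Lambda$, with*

$$\sigma(\Gamma_1)\le\frac{F(\Lambda)-F(\Omega)}{\rho(\Omega,\Lambda)}\le\sigma(\Gamma_2).$$

*If the derivative is continuous, one may take $\Gamma_1=\Gamma_2$.*

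*Proof.* For (i), use Lemma 2.3 with $l=0$ and let $a,\epsilon\to0$. The resulting sets converge to $\Lambda$.

For (ii), let $c$ be the middle quotient and suppose that $\sigma<c$ throughout. By (2.1), some $\Gamma\in[\Omega,\Lambda]$, $\Gamma\ne\Lambda$, has $F(\Gamma)-F(\Omega)<c\,(d-r(\Gamma))$. Part (i) on $[\Gamma,\Lambda]$ gives $F(\Lambda)-F(\Gamma)\le c\,r(\Gamma)$. Adding these gives a contradiction. Thus $\Gamma_2$ exists, and $\Gamma_1$ is obtained from $-F$.

Since $m$ is atomless, each $\Gamma\in[\Omega,\Lambda]$ is joined to $\Omega$ by a path in $[\Omega,\Gamma]$. Hence $[\Omega,\Lambda]$ with $\Lambda$ removed is connected. A continuous derivative makes $\sigma$ continuous there, and the last assertion follows. Q.E.D.

*Remark.* Theorem 2.4 uses the direction $(\chi_\Lambda-\chi_\Gamma)/\rho(\Gamma,\Lambda)$, while (1.2) uses $(\chi_\Lambda-\chi_\Omega)/\rho(\Omega,\Lambda)$. For points of a segment the two directions agree. For sets, the first becomes more and more concentrated as $\Gamma$ approaches $\Lambda$.

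Now let $\|\cdot\|$ be a rearrangement-invariant Banach function norm, for instance an $L_p$, Lorentz or Orlicz norm. Its fundamental function and associate norm are

$$\varphi(s)=\|\chi_S\|\quad(mS=s),\qquad \|w\|'=\sup\Big\{\int|fw|\,dm:\|f\|\le1\Big\}.$$

We use the following facts from [11, Chapters 1 and 2].

(N1) Both norms are finite on $L_\infty$ and dominate a positive multiple of $\|\cdot\|_1$. Moreover $\|f\|=\sup\{\langle f,w\rangle:\|w\|'\le1\}$.

(N2) The function $\varphi$ is positive, nondecreasing and continuous on $(0,1]$, and $\|\chi_S\|'=s/\varphi(s)$ when $mS=s>0$.

(N3) Averaging over the cells of a finite partition does not increase $\|\cdot\|'$.

Define

$$W(d)=\int_0^d\frac{ds}{\varphi(s)}\in(0,\infty].$$

COROLLARY 2.5. *If $F$ is differentiable and $\|f_\Gamma\|\le1$ for all $\Gamma$, then*

$$|F(\Lambda)-F(\Omega)|\le W(\rho(\Omega,\Lambda)).$$

*Proof.* By (N2), $|\sigma(\Gamma)|\le\|\chi_{\Gamma\triangle\Lambda}\|'/r(\Gamma)=1/\varphi(r(\Gamma))$. If $W(d)<\infty$, apply Theorem 2.4(i) to $\pm F$. Q.E.D.

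For $L_p$ we have $\varphi(s)=s^{1/p}$, which gives (1.3). For $L_1$ we have $W=\infty$. The bound predicted by (1.2) is $d/\varphi(d)$.

## 3. SHARPNESS

The bound $W$ came from one particular way of moving between two sets. We now show that no other argument can improve it.

THEOREM 3.1 (Interpolation with a bounded derivative). *Suppose that $L_1(X,\mathcal A,m)$ is separable, and let $\|\cdot\|$ be a rearrangement-invariant Banach function norm. For distinct sets $\Omega_1,\dots,\Omega_l$ and reals $c_1,\dots,c_l$, the following are equivalent.*

(a) *There is a differentiable $F$ with $F(\Omega_i)=c_i$ for all $i$ and $\sup_\Gamma\|f_\Gamma\|<1$.*

(b) *$|c_i-c_j|<W(\rho(\Omega_i,\Omega_j))$ whenever $i\ne j$.*

*When these hold, $F$ can be chosen smooth, constant near each $\Omega_i$, and with $\sup_\Gamma\|f_\Gamma\|_\infty<\infty$.*

The proof builds $F$ on successively finer partitions. This requires a metric, defined near the characteristic functions, which agrees with $\|\cdot\|'$ for small displacements, is nearly as large as $W$ between sets, and does not increase under averaging.

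For $u\in L_\infty$ put

$$\beta(u)=\min_{A\in\mathcal A}\|u-\chi_A\|_1=\int\min(|u|,|1-u|)\,dm,\qquad U(\delta)=\{u\in L_\infty:\beta(u)<\delta\}.$$

Set $\varphi(0)=0$ and $\varphi(s)=\varphi(1)$ for $s>1$. Fix $\tau\in(0,\frac12)$ and define

$$\omega(t)=\int_0^t\frac{ds}{(1+\tau s)\,\varphi(s+2\tau)},\qquad T(w)=\int(|w|-\tau)_+\,dm,$$

$$D(w)=\max\{\|w\|',\ \omega(T(w))\},\qquad w\in L_\infty.$$

The derivative $\omega'$ is continuous, positive and strictly decreasing. The functional $T$ is $1$-Lipschitz in $L_1$, and $T(\chi_A-\chi_B)=(1-\tau)\rho(A,B)$. The functional $D$ is even, is continuous on finite-dimensional subspaces, and has the following properties.

(D1) $D(w)\ge\|w\|'$, with equality if $\|w\|_\infty\le\tau$.

(D2) $D(Pw)\le D(w)$ if $P$ averages over a finite partition. This follows from (N3) and Jensen's inequality.

(D3) $D(\chi_A-\chi_B)\ge\omega((1-\tau)\rho(A,B))$. By Fatou's lemma, $\liminf_{\tau\to0}\omega((1-\tau)d)\ge W(d)$.

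LEMMA 3.2. *There is $\delta>0$ such that $(u,v)\mapsto D(u-v)$ is a metric on $U(\delta)$.*

*Proof.* Put $\kappa=\tau^2/4$. By strict concavity of $\omega$ we can choose $\delta>0$ with

$$\delta\le\kappa/12,\qquad 6\delta\,\omega'(0)\le2\omega(\kappa/4)-\omega(\kappa/2). \tag{3.1}$$

Let $u,v,w\in U(\delta)$ lie within $\delta$ of $\chi_A,\chi_B,\chi_C$, respectively, in $L_1$. Write $x=u-v$ and $y=v-w$. Since $\|\cdot\|'$ is a norm, it suffices to prove

$$\omega(T(x+y))\le D(x)+D(y). \tag{3.2}$$

*Case 1: $\|y\|_1\le\kappa$.* For $0\le t\le1$, the function $z_t=x+ty$ is within $2\delta+\kappa\le\tau^2/2$ of $\chi_A-\chi_B$ in $L_1$. Chebyshev's inequality and the Lipschitz property of $T$ give

$$m\{|z_t|\ge\tau\}\le\rho(A,B)+\tau/2,\qquad T(z_t)\ge\rho(A,B)-\tau-\tau^2/2.$$

Hence $m\{|z_t|\ge\tau\}\le T(z_t)+2\tau$. The function $t\mapsto T(z_t)$ is Lipschitz, and for almost every $t$,

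$$\Big|\frac d{dt}T(z_t)\Big|\le\int_{\{|z_t|\ge\tau\}}|y|\,dm\le\varphi(T(z_t)+2\tau)\,\|y\|'.$$

By the definition of $\omega$, it follows that $|\frac d{dt}\omega(T(z_t))|\le\|y\|'$. Integration gives $\omega(T(x+y))\le\omega(T(x))+\|y\|'$, and hence (3.2). The case $\|x\|_1\le\kappa$ is symmetric.

*Case 2: $\|x\|_1>\kappa$ and $\|y\|_1>\kappa$.* Here $\rho(A,B)\ge\kappa-2\delta$, so

$$T(x)\ge\tfrac12(\kappa-2\delta)-2\delta\ge\kappa/4.$$

Likewise $T(y)\ge\kappa/4$. The triangle inequality for $\rho$ gives

$$T(x+y)\le(1-\tau)\rho(A,C)+2\delta\le T(x)+T(y)+6\delta.$$

By concavity, $\omega(s)+\omega(t)-\omega(s+t)$ is nondecreasing in both variables. So (3.1) yields

$$\omega(T(x+y))\le\omega(T(x)+T(y))+6\delta\,\omega'(0)\le\omega(T(x))+\omega(T(y)).$$

This proves (3.2). Q.E.D.

In the rest of the construction, "Lipschitz" refers to this metric. The next lemma combines McShane's extension formula [12] with mollification.

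LEMMA 3.3. *Let $V\subset L_\infty$ be a finite-dimensional subspace, $0<\delta''<\delta'\le\delta$, and $0<\lambda<\lambda'$. Let $O\subseteq V\cap U(\delta')$ be nonempty and open in $V$, and let $K\subseteq O\cap U(\delta'')$ be compact. If $\Phi\in C^\infty(O)$ is $\lambda$-Lipschitz, then some $\lambda'$-Lipschitz function in $C^\infty(V\cap U(\delta''))$ agrees with $\Phi$ on $K$.*

*Proof.* By Lemma 3.2,

$$\Psi(u)=\inf_{v\in O}\{\Phi(v)+\lambda D(u-v)\}$$

is a $\lambda$-Lipschitz, hence continuous, extension of $\Phi$ to $V\cap U(\delta')$. Convolve it with a smooth probability density on $V$ supported in $\{\|y\|_1<\epsilon\}$, where $\epsilon<\delta'-\delta''$. The result $\Psi_\epsilon$ is defined and smooth on $V\cap U(\delta'')$. It is $\lambda$-Lipschitz there, since $D(u-v)$ depends only on the difference.

Choose a smooth $\zeta$ with compact support in $O\cap U(\delta'')$ and equal to $1$ on $K$. Near this support $\Psi=\Phi$ is smooth. Hence $h_\epsilon=\zeta\,(\Phi-\Psi_\epsilon)$, extended by zero, tends to zero uniformly on $V$ together with its gradient. For small $\epsilon$ and all $u,v\in V$,

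$$|h_\epsilon(u)-h_\epsilon(v)|\le(\lambda'-\lambda)\|u-v\|'\le(\lambda'-\lambda)D(u-v).$$

The function $\Psi_\epsilon+h_\epsilon$ has the required properties. Q.E.D.

*Proof of Theorem 3.1.* Corollary 2.5 shows that (a) implies (b). Assume (b).

The norm $\max\{\|\cdot\|,\eta\|\cdot\|_\infty\}$ is rearrangement invariant and has fundamental function $\max\{\varphi,\eta\}$ on $(0,1]$. By monotone convergence, (b) still holds for this norm when $\eta>0$ is small. Replacing $\|\cdot\|$ by it takes care of the assertion about $\|f_\Gamma\|_\infty$.

By (D3), choose $\tau$ and $\lambda\in(0,1)$ with

$$|c_i-c_j|<\lambda D(\chi_{\Omega_i}-\chi_{\Omega_j}),\qquad i\ne j. \tag{3.3}$$

Take $\delta$ from Lemma 3.2 and fix sequences

$$\delta>\delta_0>\delta_1>\dots>\delta/2,\qquad \lambda<\lambda_0<\lambda_1<\dots<\lambda_*<1.$$

Let the $n$th partition be generated by $\Omega_1,\dots,\Omega_l$ and the first $n$ terms of a dense sequence in $\mathcal A$. Let $V_n$ be its space of step functions and $P_n$ its averaging operator. Then $P_n\chi_\Gamma\to\chi_\Gamma$ in $L_1$ for every $\Gamma$.

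We construct $\lambda_n$-Lipschitz functions $\Phi_n\in C^\infty(V_n\cap U(\delta_n))$ inductively. Let $O$ be a union of disjoint open balls in $V_0\cap U(\delta_0)$ centered at the $\chi_{\Omega_i}$. If the balls are small, (3.3) shows that the function equal to $c_i$ on the $i$th ball is $\lambda$-Lipschitz. Lemma 3.3, with $K$ a union of smaller closed balls, gives $\Phi_0$ equal to $c_i$ near $\chi_{\Omega_i}$.

Given $\Phi_n$, put

$$O=\{v\in V_{n+1}\cap U(\delta_n):P_nv\in U(\delta_n)\},$$

$$K=\{v\in V_{n+1}:0\le v\le1,\ \beta(P_nv)\le\delta/2\}.$$

By (D2), $\Phi_n\circ P_n$ is $\lambda_n$-Lipschitz on $O$. Since $\min(t,1-t)$ is concave,

$$\beta(v)\le\beta(P_nv)\qquad\text{when }0\le v\le1. \tag{3.4}$$

Thus the compact set $K$ lies in $O\cap U(\delta_{n+1})$. Lemma 3.3 gives $\Phi_{n+1}$ with

$$\Phi_{n+1}=\Phi_n\circ P_n\quad\text{on }K. \tag{3.5}$$

Now define

$$F(\Gamma)=\Phi_n(P_n\chi_\Gamma)\qquad\text{for any $n$ with }\beta(P_n\chi_\Gamma)\le\delta/2. \tag{3.6}$$

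Such an $n$ exists because $\beta(P_n\chi_\Gamma)\to0$. By (3.4) every larger index also qualifies, and by (3.5) it gives the same value. Taking $n=0$ shows that $F=c_i$ near $\Omega_i$.

Given $\Gamma$, choose $n$ with $\beta(P_n\chi_\Gamma)<\delta/2$. This inequality persists near $\Gamma$, so (3.6) holds there with one value of $n$. After a cutoff of $\Phi_n$, this is a representation (1.1) in which the $v_i$ are the characteristic functions of the cells. Hence $F$ is smooth, and $f_\Gamma$ is the element of $V_n$ determined by

$$\langle f_\Gamma,w\rangle=\frac d{dt}\Phi_n(P_n\chi_\Gamma+tw)\Big|_{t=0},\qquad w\in V_n.$$

By (D1), $D(tw)=|t|\,\|w\|'$ for small $t$. So $\langle f_\Gamma,w\rangle\le\lambda_*\|w\|'$ on $V_n$. For arbitrary $w$ with $\|w\|'\le1$, (N3) gives

$$\langle f_\Gamma,w\rangle=\langle f_\Gamma,P_nw\rangle\le\lambda_*.$$

By (N1), $\|f_\Gamma\|\le\lambda_*<1$. Q.E.D.

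COROLLARY 3.4. *Suppose that $L_1$ is separable, and let $\Omega\ne\Lambda$.*

(i) *For $1<p<\infty$ the constant $p/(p-1)$ in (1.3) is best possible, even for smooth $F$.*

(ii) *Given $g\in L_\infty$, $\epsilon>0$ and $c\in\mathbf R$, there is a smooth $F$ with $F(\Lambda)-F(\Omega)=c$ and $\|f_\Gamma-g\|_1<\epsilon$ for every $\Gamma$.*

(iii) *There is a smooth $F$ with $F(\Omega)=F(\Lambda)$ and $\langle f_\Gamma,\chi_\Lambda-\chi_\Omega\rangle\ge1$ for every $\Gamma\in\mathcal A$.*

*In (ii) and (iii) the derivatives can be taken uniformly bounded in $L_\infty$.*

*Proof.* Part (i) is Theorem 3.1 for two sets. For (ii), apply the theorem to the norm $\epsilon^{-1}\|\cdot\|_1$, for which $W=\infty$, prescribing the increment $c-\langle g,\chi_\Lambda-\chi_\Omega\rangle$. Then add $\int_\Gamma g\,dm$. For (iii), take $g=2(\chi_\Lambda-\chi_\Omega)/d$, $\epsilon=1$ and $c=0$ in (ii). Q.E.D.

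Part (ii) justifies Example 1.1. Part (iii) disproves both Rolle's theorem and (1.2).

EXAMPLE 3.1. Let $L_1$ be separable and $B\ge1$. The constraints $\|f_\Gamma\|_1\le1$ and $\|f_\Gamma\|_\infty\le B$ correspond to $\varphi(s)=\max\{s,1/B\}$. The supremum of $F(X)-F(\varnothing)$ under these constraints is therefore exactly $1+\log B$, where (1.2) would predict $1$.

## 4. SPECIAL CASES

We return to the standing assumption; separability is no longer needed.

### 4.1 *Recovery of the Classical Inequalities*

THEOREM 4.1. *Let $F$ be differentiable, $\Omega\ne\Lambda$, and $\mathcal F=\{f_\Gamma:\Gamma\in[\Omega,\Lambda]\}$. Assume one of the following.*

(a) *$\mathcal F$ is relatively compact in $L_1$.*

(b) *$\mathcal F$ is uniformly integrable, and $E_F(\Gamma,\Gamma')\le e(\rho(\Gamma,\Gamma'))$ on $[\Omega,\Lambda]$ for some nondecreasing $e\ge0$ with $e(s)=o(s)$ as $s\to0$.*

*Then (1.2) holds, with $\Gamma$ ranging over $[\Omega,\Lambda]$.*

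*Proof.* The hypotheses are symmetric in $\Omega$ and $\Lambda$, so it suffices to prove the upper inequality. Let $c$ be the supremum in (1.2), taken over $[\Omega,\Lambda]$. It is finite in both cases.

(a) Fix $a\in(0,d)$ and choose $g_1,\dots,g_l\in\mathcal F$ forming an $a$-net of $\mathcal F$. On the family $Y$ of Lemma 2.3,

$$\langle f_\Gamma,\chi_\Lambda-\chi_\Gamma\rangle\le c\,r(\Gamma)/d+a.$$

That lemma, with $\theta(s)=c/d+a/s$ and $\epsilon=a$, gives $\Gamma$ with $r(\Gamma)=a$ and

$$F(\Gamma)\le F(\Omega)+c(1-a/d)+a\log(d/a)+a.$$

Let $a\to0$.

(b) Replace $X$ by $\Omega\triangle\Lambda$ with measure $m/d$, and replace $F$ by $S\mapsto F(\Omega\triangle S)-c\,mS/d$. The hypotheses are preserved. We may thus assume $\int f_\Gamma\,dm\le0$ for all $\Gamma$, and must prove $F(X)\le F(\varnothing)$. We average $F$ over sets chosen independently in small cells, in the spirit of Owen's multilinear extension [13].

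Fix $a\in(0,1)$ and $\epsilon>0$. By uniform integrability there is an integer $k\ge2$ such that

$$|\langle f_\Gamma,w\rangle|\le\epsilon/3\qquad\text{for all }\Gamma,\text{ whenever }|w|\le1\text{ and }\int w^2\,dm\le1/k. \tag{4.1}$$

Choose $N$ with $Ne(1/N)\le\epsilon/3$, and partition $X$ into sets $X_1,\dots,X_N$ of measure $1/N$.

For a $k$-tuple of sets $z=(A_1,\dots,A_k)$, write $u=k^{-1}\sum_j\chi_{A_j}$ and $t=\int u\,dm$. Let $Z$ consist of the tuples with

$$t\ge a,\qquad m(A_j\cap X_i)=t/N\ \text{ for all }i,j,\qquad \int u^2\,dm-t^2\le1/k.$$

This space is complete in the metric $k^{-1}\sum_j\rho(A_j,A_j')$, and it contains $z_0=(X,\dots,X)$. For $J\in\{1,\dots,k\}^N$ put

$$\Gamma_J=\bigcup_i(A_{J_i}\cap X_i),\qquad G(z)=\operatorname{Av}_JF(\Gamma_J),$$

where $\operatorname{Av}$ denotes the uniform average. Each $\Gamma_J$ has measure $t$, and $G$ is continuous.

Replacing $J_i$ by an independent uniform index leaves the distribution of $J$ unchanged. It alters $\Gamma_J$ only within $X_i$. The remainder bound therefore gives

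$$0\le\operatorname{Av}_J\langle f_{\Gamma_J},(u-\chi_{\Gamma_J})\chi_{X_i}\rangle+e(1/N).$$

Sum over $i$, write $u=t+(u-t)$, and use $\int f_{\Gamma_J}\,dm\le0$ and (4.1). The result is

$$\operatorname{Av}_J\langle f_{\Gamma_J},\chi_{\Gamma_J}\rangle\le2\epsilon/3. \tag{4.2}$$

Suppose that $t>a$ and $0<\alpha\le1/k$. Repeated use of Lemma 2.1 gives disjoint sets $S_1,\dots,S_k$, each carrying the fraction $\alpha$ of the integral over $X$ of every one of the finitely many functions

$$\chi_{A_j\cap X_i},\qquad u\chi_{A_j},\qquad f_{\Gamma_J}\chi_{\Gamma_J\cap X_i}.$$

Let $z'$ have entries $A_j'=A_j\setminus S_j$. Then $t'=(1-\alpha)t$ and $m(A_j'\cap X_i)=t'/N$. Since the $S_j$ are disjoint,

$$\int u'^2\,dm=(1-2\alpha)\int u^2\,dm+\alpha t/k,$$

and hence

$$\int u'^2\,dm-t'^2\le(1-2\alpha)/k+\alpha/k\le1/k.$$

So $z'\in Z$ for small $\alpha$, and $\operatorname{dist}(z,z')=t-t'$. Differentiability at the finitely many sets $\Gamma_J$, together with (4.2), gives

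$$G(z')=G(z)-\alpha\operatorname{Av}_J\langle f_{\Gamma_J},\chi_{\Gamma_J}\rangle+o(\alpha)\ge G(z)-2\epsilon\alpha/3+o(\alpha).$$

Thus $H=-G+\epsilon\log t$ satisfies $H(z')<H(z)$ for small $\alpha$. Lemma 2.2, with $r=t$, gives $z\in Z$ with $t=a$ and $H(z)\le H(z_0)=-F(X)$. Consequently

$$F(X)\le\sup\{F(\Gamma):m\Gamma=a\}+\epsilon\log(1/a).$$

Let $\epsilon\to0$ and then $a\to0$. Continuity at $\varnothing$ completes the proof. Q.E.D.

*Remarks.* (i) Condition (a) covers every function given globally by (1.1).

(ii) A bounded subset of $L_p$, $p>1$, is uniformly integrable. Hence the hypothesis $E_F\le M\rho^2$ of [1, Theorem 4.1.2] lowers the constant in (1.3) to $1$.

(iii) The function in Corollary 3.4(iii) has uniformly bounded derivatives and satisfies $|E_F|\le M\rho^2$ near each set, with $M$ depending on the set. So the remainder bound in (b) cannot be replaced by a local one.

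### 4.2 *Local and Global Convexity*

Following [1, Definition 2.3], a differentiable $F$ is *locally convex* at $\Gamma$ if $E_F(\Gamma,\Gamma')\ge0$ for all $\Gamma'$ in some ball about $\Gamma$. The global inequality $E_F\ge0$ is usually deduced from the weak* notion of convexity in [1, Definition 3.1]; see [2]. Although (1.2) is unavailable, Lemma 2.3 allows it to be deduced from the local notion. No uniformity is required of the radii of the balls.

THEOREM 4.2. *If $F$ has a continuous derivative and is locally convex at every set, then*

$$F(\Lambda)\ge F(\Omega)+\langle f_\Omega,\chi_\Lambda-\chi_\Omega\rangle\qquad\text{for all }\Omega,\Lambda\in\mathcal A.$$

*Proof.* Let $\Omega\ne\Lambda$. After subtracting an additive function we may assume $f_\Omega=0$. Fix $a\in(0,d)$ and $\epsilon>0$. Let $Z$ consist of the sets $\Gamma\in[\Omega,\Lambda]$ with

$$r(\Gamma)\ge a,\qquad\sigma(\Gamma)\ge-\epsilon\,(d-r(\Gamma)),\qquad F(\Gamma)\ge F(\Omega)-\epsilon\,(d-r(\Gamma)).$$

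It contains $\Omega$, and it is closed because the derivative is continuous.

Let $\Gamma\in Z$ have $r=r(\Gamma)>a$. Choose $b\in(a,r)$ with $r-b$ smaller than the radius of local convexity at $\Gamma$. Let $Y$ be the family of Lemma 2.3 for the interval $[\Gamma,\Lambda]$, the level $b$, and the single function $g_1=f_\Gamma$. Local convexity gives

$$F(\Gamma')\ge F(\Gamma)+\sigma(\Gamma)\,(r-r(\Gamma')),\qquad\Gamma'\in Y. \tag{4.3}$$

Suppose that $\sigma(\Gamma')\le\sigma(\Gamma)-\epsilon\,(r-r(\Gamma'))$ throughout $Y$. Lemma 2.3 would then give $\Gamma'\in Y$ with $r(\Gamma')=b$ and

$$F(\Gamma')\le F(\Gamma)+\sigma(\Gamma)(r-b)-\epsilon(r-b)^2/4,$$

contrary to (4.3). Hence some $\Gamma'\in Y$ has

$$\sigma(\Gamma')>\sigma(\Gamma)-\epsilon\,(r-r(\Gamma')).$$

This set differs from $\Gamma$. By (4.3) and $\sigma(\Gamma)\ge-\epsilon$, it belongs to $Z$.

Lemma 2.2, with $H=0$, now gives $\Gamma\in Z$ with $r(\Gamma)=a$. This set satisfies $F(\Gamma)\ge F(\Omega)-\epsilon$. Let $a,\epsilon\to0$. Q.E.D.

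COROLLARY 4.3 (Sufficient conditions for a global minimum). *Let $F,G_1,\dots,G_n$ have continuous derivatives $f,g^1,\dots,g^n$ and be locally convex at every set. Suppose that $G_i(\Omega^*)\le0$, $\lambda_i\ge0$ and $\lambda_iG_i(\Omega^*)=0$ for all $i$, and that*

$$\Big\langle f_{\Omega^*}+\sum_i\lambda_ig^i_{\Omega^*},\ \chi_\Gamma-\chi_{\Omega^*}\Big\rangle\ge0\qquad\text{for all }\Gamma.$$

*Then $\Omega^*$ is a global minimum of $F$ subject to $G_i\le0$, $i=1,\dots,n$.*

*Proof.* Theorem 4.2 applies to $L=F+\sum_i\lambda_iG_i$. Every feasible $\Gamma$ therefore satisfies $F(\Gamma)\ge L(\Gamma)\ge L(\Omega^*)=F(\Omega^*)$. Q.E.D.

The corresponding result [1, Theorem 2.4] assumes local convexity only at $\Omega^*$ and yields a local minimum.

## 5. CONCLUDING REMARKS

The failure of the mean value inequality in $L_1$ is a failure of uniformity. If $\|f_\Gamma\|_1\le1$ for all $\Gamma$, then $F$ is bounded. To see this, choose $a\in(0,1)$ so that $|F-F(\varnothing)|\le1$ on sets of measure at most $a$. Lemma 2.3, applied to $\pm F$ with $\Lambda=\varnothing$ and $\theta(s)=1/s$, gives $|F-F(\varnothing)|\le1+\log(1/a)$ everywhere. By Corollary 3.4, when $L_1$ is separable no bound serves all such $F$ at once.

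Three questions are left open. Separability enters Theorem 3.1 through the sequence of partitions, and we do not know whether $W$ remains exact on every nonseparable space. We also do not know whether uniform integrability can be omitted from Theorem 4.1(b), or continuity of the derivative from Theorem 4.2.
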